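\documentclass[runningheads]{llncs}
\usepackage{amsmath,amssymb}

\newcommand{\E}{{\bf E}}
\newcommand{\Ent}{{\bf H}}
\newcommand{\Inf}{{\bf I}}
\newcommand{\KL}{{\rm KL}}
\newcommand{\M}{{\cal M}}
\newcommand{\B}{{\cal B}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}
\title{Tight Bounds for General Random Designs\\ in Non-Adaptive Group Testing}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Tight Bounds for General Random Designs}
\institute{}
\maketitle

\begin{abstract}
A test matrix is disjunct for a defective set if every other item appears in a negative test. For at most $d$ defectives among $n$ items, the best known random designs are disjunct with probability $1-\delta$ using
$$(1+o(1))\,\frac{d\ln(n/\delta)}{\ln^22}$$
tests. For $d\le n^{1-\Omega(1)}$, matching lower bounds were known only for particular designs.

Let $d=n^{\theta+o(1)}\gg\ln n$ and $\delta=n^{-\alpha+o(1)}$. We prove that this number of tests is optimal among \emph{all} designs when $\theta<1$ is close enough to $1$ or $\alpha$ is a large enough constant. Whenever $\theta+\alpha>0$, we prove that it is optimal among all designs with $o(n^2\ln n/d)$ four-cycles. The standard designs have only $O(n^2\ln^2n/d^2)$. The second bound extends to tests of bounded size. There we show that the condition on four-cycles cannot be relaxed, by giving a design with correlated tests that beats the bound.
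\end{abstract}

\section{Introduction}
In \emph{group testing} there are $n$ items, and an unknown set $I$ of at most $d$ of them is \emph{defective}. A \emph{test} is a set of items. It is \emph{positive} if it meets $I$ and \emph{negative} if it does not. The goal is to find $I$ with few tests. The problem goes back to Dorfman~\cite{D43}, and its history and applications are surveyed in~\cite{AJS26}.

A \emph{non-adaptive} algorithm chooses all its tests before it sees any answer. It is described by a binary $m\times n$ matrix $M$ whose rows are the tests. The matrix is \emph{$(n,I)$-disjunct} if every item outside $I$ lies in a negative test. In that case $I$ is what remains after the items of the negative tests are discarded; this decoder is known as COMP. The matrix is \emph{$(n,I)$-separable} if no other set of at most $d$ items gives the same answers as $I$. An algorithm that may give up, but must never return a wrong set, can answer exactly when $M$ is separable.

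A randomized algorithm draws $M$ from a probability distribution, which we call a \emph{model}. Bshouty, Haddad and Haddad-Zaknoon~\cite{BHH19} compared four models.
\begin{enumerate}
\item RID, in which the entries are independent and identically distributed.
\item RrSD, in which the rows are independent uniform vectors of a given weight.
\item RsSD, in which the columns are independent uniform vectors of a given weight.
\item UTDq, in which the tests come in rounds of $q$ tests, and every item joins one uniformly random test in each round.
\end{enumerate}
Letting $n\to\infty$ and then $d\to\infty$, they showed that the coefficient of $d\ln n$ in the required number of tests is $e$ for the first two models and $1/\ln^22\approx2.081$ for the last two. Their lower bounds rest on the independence built into each model. For an arbitrary model they have only the counting bound.

This leaves the question of whether some other model does better. In this paper we prove tight lower bounds that assume no independence in the matrix.

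\subsection{Old and New Results}
A model is \emph{$(d,\delta)$-disjunct} if, for every $I$ with $|I|\le d$, its matrix is $(n,I)$-disjunct with probability at least $1-\delta$. Let $m^D(n,d,\delta)$ be the least number of tests in such a model. Define $m(n,d,\delta)$ in the same way for separability. Throughout, $n\to\infty$ and, for constants $0\le\theta<1$ and $\alpha\ge0$,
$$d=n^{\theta+o(1)},\qquad d/\ln n\to\infty,\qquad \delta=n^{-\alpha+o(1)},\qquad \limsup\delta<1 .$$
A constant $\delta$ corresponds to $\alpha=0$. We write
$$L=\ln\frac n\delta\qquad\mbox{and}\qquad\varphi(\lambda)=-\lambda\ln(1-e^{-\lambda}).$$
The maximum of $\varphi$ is $\varphi(\ln2)=\ln^22$.

For $d=n^\theta$, the threshold for disjunctness is $ed\ln n$ in the RID model~\cite{A17} and $d\ln n/\ln^22$ for random columns of near-constant weight~\cite{JAS19}. Tran and Scarlett~\cite{TS26} recently reached the latter constant with explicit Kautz--Singleton matrices. For arbitrary matrices, the best lower bound we know of is that of Coja-Oghlan, Gebhard, Hahn-Klimroth and Loick~\cite{CGHL20},
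\begin{equation}\label{minf}
(1-o(1))\max\left\{\frac{\theta}{\ln^22},\frac{1-\theta}{\ln2}\right\}d\ln n .
\end{equation}
They show that (\ref{minf}) is the exact threshold for decoders that are allowed to err. It is below $d\ln n/\ln^22$ by a constant factor for every $\theta<1$. The two meet only when $d=n^{1-o(1)}$, a range treated in~\cite{BPS22}. For fixed $d$, the problem of improving the counting bound for disjunctness was posed by D'yachkov, Vorobyev, Polyanskii and Shchukin~\cite{DVPS14}.

A \emph{four-cycle} of $M$ is a $2\times2$ submatrix of ones. A model has \emph{few four-cycles} if their expected number is $o(n^2\ln n/d)$. With $O(d\ln n)$ tests, this holds as soon as each $2\times2$ submatrix is a four-cycle with probability $o(1/(d^3\ln n))$. In the four models above, at density $O(1/d)$, that probability is $O(1/d^4)$. The condition also holds for Kautz--Singleton matrices over an alphabet of size $\Theta(d)$. It does not require the degrees to be regular.

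We prove three results.
\begin{enumerate}
\item If $\theta+\alpha>0$, the optimal number of tests among models with few four-cycles is $(1+o(1))dL/\ln^22$. If the tests may contain at most $\rho n/d$ items, where $\rho\le\ln2$, it is $(1+o(1))dL/\varphi(\rho)$ (Theorem~\ref{TFew}).
\item There is an absolute constant $c_0>0$ such that, if $1-\theta\le c_0(1+\alpha)$, then with no assumption on the model,
$$m^D(n,d,\delta)=(1+o(1))\frac{d\ln(n/\delta)}{\ln^22},$$
and the same holds for $m(n,d,\delta)$ (Theorem~\ref{TAll}). It follows that, for every $\theta\ge\ln2/(1+\ln2)\approx0.41$, algorithms that never err need a constant factor more tests than (\ref{minf}) (Corollary~\ref{Sep}).
\item For a small constant $\rho$ and small $\theta+\alpha$, there is a model with $O(n^2\ln n/d)$ four-cycles that beats $dL/\varphi(\rho)$ by a constant factor (Theorem~\ref{TBlock}). So correlated tests can help, and for tests of bounded size our condition on four-cycles is best possible.
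\end{enumerate}
The lower bounds use only the failure probability for a uniformly random $I$ of size $d$. They therefore apply to deterministic matrices with random defectives as well. Table~\ref{TBL} summarizes the case of constant $\delta$.

\begin{table}\centering
\begin{tabular}{|l||c|c|c|}\hline
Models & Old lower bound & New lower bound & Upper bound\\ \hline\hline
few four-cycles, $0<\theta<1$ & $\max\left\{\frac{\theta}{\ln^22},\frac{1-\theta}{\ln2}\right\}$ & $\frac1{\ln^22}$ & $\frac1{\ln^22}$\\ \hline
few four-cycles, $\theta=1/2$ & $1.041$ & $2.081$ & $2.081$\\ \hline
all, $1-c_0\le\theta<1$ & $\frac{\theta}{\ln^22}$ & $\frac1{\ln^22}$ & $\frac1{\ln^22}$\\ \hline
\end{tabular}
\caption{Coefficient of $d\ln n$ for disjunctness with constant failure probability.}\label{TBL}
\end{table}

We do not settle the question in full. The constant $c_0$ that our proof yields is very small. Models with many four-cycles remain open outside the range of Theorem~\ref{TAll}, and so does the case of fixed $d$ considered in~\cite{BHH19}.

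The starting point of the proofs is known. By positive correlation, an average item has only positive tests with probability at least about $\exp(-m\ln^22/d)$ \cite{MT11,A19}. The difficulty is that these $n$ events may occur in large clusters, so that their union is much less likely than their sum suggests. The argument of~\cite{CGHL20} avoids the clusters by keeping about $d$ independent events, which gives $\ln d$ in place of $\ln n$. We keep all $n$ events. We force the tests of a random item $X$ to be positive, and then draw a second item $X'$ from the conditional law of $X$ given the resulting defectives. If $X'=X$, the union bound is tight. If not, we use the positive semidefiniteness of $\E[XX'^{\top}]$ to limit how much the tests of $X$ can help those of $X'$. Resampling a planted set is the idea of the proof of the spread lemma in~\cite{MNSZ22}. Covering a small remainder with a few additional random points comes from~\cite{ALWZ21,FKNP21}. The standard facts we need are listed in the Appendix.

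\section{The Poisson Model}\label{SPoi}
In this section we pass to a fixed matrix with random defectives, and define the process used in both lower bounds. We identify an item with the set of tests that contain it, and also with the indicator vector of this set.

In the \emph{Poisson process of rate $p$}, every item \emph{arrives} at the times of its own independent Poisson process of rate $p$ on $[0,1]$. An outcome $\omega$ is a set of pairs $(y,t)$, and the items that arrive play the role of the defectives. A test is \emph{covered} once one of its items has arrived. An item is \emph{hidden} if it does not arrive but all its tests are covered. Let $\B$ be the event that some item is hidden.

\begin{lemma}\label{Red}
Fix $0<\gamma<1/4$ and let $p=(1-4\gamma)d/n$. Let $\M$ be a $(d,\delta)$-disjunct model with $O(d\ln n)$ tests. Some matrix of $\M$ has a submatrix with $(1-o(1))n$ items and no empty test such that:
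\begin{enumerate}
\item $\Pr[\B]\le(1+o(1))\delta$ at every rate between $p$ and $(1+3\gamma)p$;
\item every item lies in at most $n^{o(1)}$ tests, and every test has at most $n^{o(1)}/p$ items;
\item if $\M$ has few four-cycles, then the submatrix has $o(n^2\ln n/d)$ four-cycles.
\end{enumerate}
\end{lemma}
\begin{proof}
By averaging, some matrix of $\M$ fails for a uniformly random $I$ of size $d$ with probability at most $(1+o(1))\delta$. If $\M$ has few four-cycles, then by Markov's inequality its matrix has $o(n^2\ln n/d)$ four-cycles with probability $1-o(1)$, and we average over these matrices only.

The rates in question are at most $(1-\gamma)d/n$. So more than $d$ items arrive with probability $e^{-\Omega(d)}=o(\delta)$. Otherwise, complete the set of arrived items uniformly at random to a set of size $d$. A given hidden item is added with probability at most $d/n$. Hence $\Pr[\B]\le(1+o(1))\delta$.

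Delete the tests with more than $(\ln^2n)/p$ items. They are all covered except with probability $me^{-\ln^2n}=o(\delta)$. The matrix now has $O(n\ln^3n)$ ones. Delete the $O(n/\ln n)$ items that lie in more than $\ln^4n$ tests, and then the empty tests. These last deletions cannot create a hidden item.\qed
\end{proof}

In the proofs of the lower bounds we work with this submatrix, and we reuse the letters: $n$ and $m$ are its dimensions, $d=pn$, and $\delta$ is the bound in part 1. This changes $L$ by $o(1)$ and $d$ by a factor $1-4\gamma-o(1)$. Since $\gamma$ is arbitrarily small, nothing is lost.

Let $\lambda_j$ be $p$ times the number of items in test $j$, and let $\lambda_{jl}$ be $p$ times the number of items common to tests $j$ and $l$. A uniformly random item lies in test $j$ with probability $\lambda_j/d$. The \emph{cost} of a set $T$ of tests is
$$A(T)=-\sum_{j\in T}\ln(1-e^{-\lambda_j}).$$
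Exchanging the order of summation gives
\begin{equation}\label{avg}
\frac1n\sum_xA(x)=\frac1d\sum_j\varphi(\lambda_j)\qquad\mbox{and}\qquad\sum_x\sum_{j\in x}\frac p{\lambda_j}=m .
\end{equation}

To \emph{plant} $T$, start with a Poisson process $\omega^0$ of rate $p$, whose law we denote by $P$. Independently for each $j\in T$, choose a uniformly random item $Y_j$ of test $j$ and a time $\tau_j\in(0,1)$ with density proportional to $e^{\lambda_jt}$. If test $j$ is still uncovered at time $\tau_j$, let $Y_j$ arrive at that time. We call such an arrival a \emph{helper}. The outcome $\omega$ consists of $\omega^0$ and the helpers, and does not record which arrivals are helpers. Let $Q_T$ be its law. Every test of $T$ is covered in $\omega$.

Let $T_t$ be the set of tests of $T$ that are uncovered just before time $t$, and put
$$b_j(t)=\frac1{e^{\lambda_j(1-t)}-1},\qquad r_T(y,t)=1+\sum_{j\in T_t\cap y}b_j(t),$$
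$$g_T(y,t)=\sum_{j\in T_t\cap y}\ln(1+b_j(t))-\ln r_T(y,t)\ \ge0,\qquad G_T(\omega)=\sum_{(y,t)\in\omega}g_T(y,t).$$

\begin{lemma}\label{Plant}
Under $Q_T$, item $y$ arrives with intensity $p\,r_T(y,t)$. On the event that $T$ is covered,
$$\frac{dQ_T}{dP}=e^{A(T)-G_T}\le e^{A(T)}.$$
In particular, $P({\cal E})\ge e^{-A(T)}Q_T({\cal E})$ for every event ${\cal E}$.
\end{lemma}
\begin{proof}
The hazard rate of $\tau_j$ is $\lambda_jb_j(t)$, and $Y_j$ equals a given item of test $j$ with probability $p/\lambda_j$. If $j\in T_t$ then $\tau_j\ge t$. This gives the intensity.

Let $t_j<1$ be the time at which $j$ is covered. After the last of these times the intensity is $p$. So Lemma~\ref{PP}(a) shows that the density is
$$\prod_{(y,t)\in\omega}r_T(y,t)\cdot\exp\Big(-\sum_{j\in T}\int_0^{t_j}\lambda_jb_j(t)\,dt\Big).$$
Now $\lambda_jb_j$ is the derivative of $\ln(1+b_j)$, and $\sum_{j\in T}\ln(1+b_j(0))=A(T)$. The exponential therefore equals $e^{A(T)}/\prod_{j\in T}(1+b_j(t_j))$.\qed
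\end{proof}

If we plant the tests of an item $x$, then $x$ itself arrives with probability at most $p+\sum_{j\in x}p/\lambda_j$. By (\ref{avg}), the average of this bound over all $x$ is
\begin{equation}\label{self}
p+m/n=n^{-\Omega(1)}.
\end{equation}

\section{Models with Few Four-Cycles}
In this section we determine the number of tests for models with few four-cycles, at every sparsity exponent.

\begin{theorem}\label{TFew}
Let $\theta+\alpha>0$. The least number of tests in a $(d,\delta)$-disjunct model with few four-cycles is
$$(1+o(1))\frac{d\ln(n/\delta)}{\ln^22}.$$
If in addition every test must have at most $\rho n/d$ items, for a constant $0<\rho\le\ln2$, then it is $(1+o(1))\,d\ln(n/\delta)/\varphi(\rho)$.
\end{theorem}

The upper bound is Lemma~\ref{Upper}, which is the usual union bound for UTDq (see~\cite{BHH19}). For the lower bound, Lemma~\ref{Diff} shows that planting one item hides a second one, and Lemma~\ref{Cheap} shows that the second item hardly needs the helpers.

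\begin{lemma}\label{Upper}
For $0<\rho\le\ln2$ there is a model with few four-cycles and $(1+o(1))dL/\varphi(\rho)$ tests, each of at most $\rho n/d$ items, such that for every $|I|\le d$ the matrix is both $(n,I)$-disjunct and $(n,I)$-separable with probability at least $1-\delta$.
\end{lemma}
\begin{proof}
Use UTDq with $\ell$ rounds and $q=\lceil(1+1/\ln n)d/\rho\rceil$. The probability that every test of a given item $x$ contains a defective other than $x$ is at most
$$\big(1-(1-1/q)^d\big)^\ell=(1-e^{-\rho}+o(1))^\ell .$$
This is at most $\delta/(2n)$ for some $\ell=(1+o(1))\rho L/\varphi(\rho)$. If it happens for no $x$, the matrix is disjunct and separable. Discard any test with more than $\rho n/d$ items. By the Chernoff bound, such a test exists with probability $o(\delta)$. The expected number of four-cycles is $O(n^2\ell^2/q^2)=o(n^2\ln n/d)$.\qed
\end{proof}

For the lower bound we may assume $m=O(d\ln n)$ and apply Lemma~\ref{Red}. We always have $\varphi(\lambda_j)\le\ln^22$, and $\varphi(\lambda_j)\le\varphi(\rho)$ under the size constraint (Lemma~\ref{Phi}). So it suffices to derive a contradiction from the assumption that, for a constant $\epsilon>0$ and infinitely many $n$,
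\begin{equation}\label{contra}
\frac1d\sum_j\varphi(\lambda_j)\le(1-3\epsilon)L .
\end{equation}
Implied constants in this section may depend on $\epsilon$, $\gamma$ and $\alpha$.

If the matrix has $C_4$ four-cycles, then
$$\sum_{j\ne l}\lambda_{jl}^2\le p^2\Big(4C_4+\sum_x|x|^2\Big)\le h\,dL$$
for some positive $h\to0$. Let $\sigma=1/\ln(1/h)$, and call test $j$ \emph{good} if $\sigma\le\lambda_j\le1/\sigma$. Split each item $x$ into its good tests $x^g$ and its other tests $x^b$. Let $A_\gamma$ be the cost at rate $\gamma p$, that is, with $\gamma\lambda_j$ in place of $\lambda_j$. Since $\varphi$ tends to $0$ at $0$ and at $\infty$,
\begin{equation}\label{badcost}
\frac1n\sum_xA_\gamma(x^b)=\frac1{\gamma d}\sum_{j\ {\rm not\ good}}\varphi(\gamma\lambda_j)=o(L).
\end{equation}
By (\ref{avg}), (\ref{contra}) and Markov's inequality, the set
$$F=\{x:\ A(x^g)+A_\gamma(x^b)\le(1-\epsilon)L\}$$
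has at least $\epsilon n$ items.

Consider the following experiment. Choose $X$ uniformly from $F$. Plant $X^g$ at rate $p$ to get $\omega_1$, and independently plant $X^b$ at rate $\gamma p$ to get $\omega_2$. Write $\omega=(\omega_1,\omega_2)$, and let $\omega^0$ be the pair of underlying Poisson processes. Note that $\omega^0$ is independent of $X$. Using fresh randomness, draw $X'$ from the conditional law of $X$ given $\omega$. Then $X$ and $X'$ are independent and identically distributed given $\omega$. In particular, all the tests of $X'$ are covered in $\omega$. The \emph{remainder} $R$ is the set of tests of $X'\setminus X$ that are not covered in $\omega^0$.

\begin{lemma}\label{Diff}
With probability $1-o(1)$, the item $X'$ differs from $X$ and does not arrive in $\omega$.
\end{lemma}
\begin{proof}
As in (\ref{self}), $X$ arrives with probability at most $(2p+m/n)/\epsilon$. The same holds for $X'$. In particular $\B$ occurs in $\omega_1\cup\omega_2$ with probability $1-o(1)$.

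Let $P'$ be the law of $\omega^0$, so that $P'(\B)\le\delta$. By Lemma~\ref{Plant}, the law of $\omega$ given $X=x$ has density at most $e^{(1-\epsilon)L}$ with respect to $P'$. Therefore
$$\Pr[X'=X,\ \B]\le\frac{e^{(1-\epsilon)L}}{|F|}\int_\B\sum_{x\in F}\Pr[X'=x\mid\omega]\,dP'\le\frac{\delta e^{(1-\epsilon)L}}{\epsilon n}=o(1).$$
\qed
\end{proof}

\begin{lemma}\label{Cheap}
We have $\E[A_\gamma(R)]=o(L)$.
\end{lemma}
\begin{proof}
Since $X'$ is uniform in $F$, the tests that are not good contribute $o(L)$ by (\ref{badcost}). A good test costs $O(\ln(1/\sigma))$. It is therefore enough to show that $R$ has $O(\sigma L)$ good tests in expectation.

Every good test of $R$ is covered by a helper of $\omega_1$. So their number is at most $N(X')+N^*(X')$, where
$$N(x)=|\{j\in X^g:\ Y_j\cap(x^g\setminus X)\ne\emptyset\}|,\qquad N^*(x)=\sum_{(y,t)\in\omega_1}(|x^g\cap y|-1)_+ .$$
Let $\xi$ and $\xi'$ be the indicator vectors of the good tests of $X$ and $X'$. Then $\E[\xi_j\xi_l]\le\lambda_{jl}/(\epsilon d)$. We use the symmetry of $X$ and $X'$, and count the arrivals of $\omega^0$ and the helpers separately:
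$$\E[N^*(X')]=\E[N^*(X)]\le\Big(1+\frac1\sigma\Big)\sum_{j\ne l}\E[\xi_j\xi_l]\lambda_{jl}=O(hL/\sigma)=O(\sigma L).$$

Given $X$, and for a fixed $x$, the variable $N(x)$ is a sum of independent indicators. Its mean is at most
$$\mu(x)=\frac1\sigma\sum_{j\in X^g}\ \sum_{l\in x^g\setminus\{j\}}\lambda_{jl}.$$
Hence $\E[\exp(sN(x)-e^s\mu(x))]\le1$ for every $s>0$. Summing over $x$ and applying Jensen's inequality, we get
\begin{equation}\label{maxi}
s\,\E[N(X')]\le\ln n+e^s\,\E[\mu(X')].
\end{equation}
Since $\xi$ and $\xi'$ are independent and identically distributed given $\omega$, we have $0\preceq\E[\xi\xi'^\top]\preceq\E[\xi\xi^\top]$. By Lemma~\ref{PSD},
$$\|\E[\xi\xi'^\top]\|\le\|\E[\xi\xi^\top]\|\le\frac{\sqrt{m/\sigma^2+hdL}}{\epsilon d}=O\Big(\frac1\sigma\sqrt{L/d}\Big).$$
The Cauchy--Schwarz inequality now gives
$$\E[\mu(X')]\le\frac1\sigma\|\E[\xi\xi'^\top]\|\sqrt{hdL}=O(\sqrt h\,L/\sigma^2).$$
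Take $s=1/(4\sigma)$ in (\ref{maxi}), so that $e^s=h^{-1/4}$. This yields $\E[N(X')]=O(\sigma L)$.\qed
\end{proof}

\begin{proof}[of Theorem~\ref{TFew}]
We drop the helpers, make $X$ itself defective, and cover $R$ by chance. Let $\omega_3$ and $\omega_4$ be two more independent Poisson processes of rate $\gamma p$. The union of $\omega^0$, $\omega_3$ and $\omega_4$ has rate $(1+3\gamma)p$, so $\B$ occurs in it with probability at most $\delta$.

Let $k=\lfloor n^{\min(\theta,1-\theta)/3}\rfloor$, and let $X_1,\ldots,X_k$ be the first $k$ arrivals from $F$ in $\omega_3$, continued past time $1$ if necessary. They are independent and uniform in $F$. Since $k=o(d)$, they all arrive before time $1$ with probability $1-o(1)$. Run the experiment once for each $X_i$, with the same $\omega^0$ and otherwise independent randomness. This gives pairs $(X_i',R_i)$.

By Lemma~\ref{Cheap} there is $\kappa\to0$ such that $A_\gamma(R_i)\le\kappa L$ with probability $1-o(1)$. Call $i$ \emph{useful} if this holds and $X_i'$ arrives in neither $\omega^0$ nor $\omega_3$. The item $X_i'$ is independent of the arrivals of $\omega_3$ other than $X_i$, and equals one of them with probability at most $p$. So by Lemma~\ref{Diff} each $i$ is useful with probability $1-o(1)$. Hence, with probability $1-o(1)$, at least $k/2$ indices are useful.

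Some $X_i'$ arrives in $\omega_4$ with probability at most $kp=n^{-\Omega(1)}$. Outside this event, $X_i'$ is hidden whenever $X_i$ arrives before time $1$, the index $i$ is useful and $\omega_4$ covers $R_i$. By Lemma~\ref{Plant}, for a useful $i$ the last event has conditional probability at least $e^{-\kappa L}=n^{-o(1)}$.

Case I. $\theta=0$. Then $k=1$ and $\Pr[\B]\ge n^{-o(1)}$. This exceeds $\delta$, because $\alpha>0$.

Case II. $\theta>0$. Let $H_i$ be the union of the items $Y_j$ chosen in the $i$th experiment, so that $R_i\subseteq H_i$. The sets $H_i$ are independent, and for every test $l$,
$$\Pr[l\in H_i]\le\sum_j\frac{\lambda_j}{\epsilon d}\cdot\frac{\lambda_{jl}}{\lambda_j}\le\frac{n^{o(1)}}d .$$
Call an item \emph{shared} if it meets two of the $H_i$. The expected number of shared items is at most $k^2n^{1+o(1)}/d^2$. So with probability $1-o(1)$, $p$ times their number is at most $n^{-\theta/4}$.

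Condition on everything except $\omega_4$. The events ``$R_i$ is covered by unshared items of $\omega_4$'' depend on disjoint sets of items, and so are independent. For a useful $i$ the event has probability at least $e^{-\kappa L}-n^{-\theta/4}=n^{-o(1)}$. There are $n^{\Omega(1)}$ useful indices. Thus $\Pr[\B]\to1$, which again exceeds $\delta$.

In both cases (\ref{contra}) is impossible.\qed
\end{proof}

\section{The General Model}
In this section the model is an arbitrary distribution on matrices.

\begin{theorem}\label{TAll}
There is an absolute constant $c_0>0$ such that, if $1-\theta\le c_0(1+\alpha)$, then both $m^D(n,d,\delta)$ and $m(n,d,\delta)$ equal
$$(1+o(1))\frac{d\ln(n/\delta)}{\ln^22}.$$
\end{theorem}

The upper bounds are Lemma~\ref{Upper} with $\rho=\ln2$. If $|I|<d$ and an item $x\notin I$ has only positive tests, then $I$ and $I\cup\{x\}$ give the same answers. Hence $m(n,d,\delta)\ge m^D(n,d-1,\delta)$, as observed in~\cite{BHH19}. It remains to bound $m^D$ from below. We may assume $m=O(d\ln n)$, and we work in the setting of Section~\ref{SPoi}.

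Let $X$ be a uniformly random item, let $\omega$ have law $Q_X$ given $X$, and let $Q$ be the law of $\omega$. Put
$$G=\E[G_X(\omega)]\ge0\qquad\mbox{and}\qquad S=\frac1d\sum_j\big(\ln^22-\varphi(\lambda_j)\big)\ge0 .$$
These measure two kinds of waste. The first comes from items that cover several tests of $X$ at once, and the second from tests of the wrong size. We have $\E[\KL(Q_X\|P)]=\KL(Q\|P)+\Inf(X;\omega)$. By Lemma~\ref{Plant} and (\ref{avg}), this reads
\begin{equation}\label{ident}
\frac{m\ln^22}d=\ln n+\KL(Q\|P)+\big(G+S-\Ent(X|\omega)\big).
\end{equation}
By (\ref{self}), $Q(\B)=1-o(1)$, while $P(\B)\le\delta$. So Lemma~\ref{DV} gives $\KL(Q\|P)\ge\ln(1/\delta)-o(L)$. The theorem therefore follows from
\begin{equation}\label{goal}
\Ent(X|\omega)\le G+S+o(L).
\end{equation}

Let $Z$ be a finite-valued function of $(X,\omega)$, to be chosen later. Using fresh randomness, draw $X'$ from the conditional law of $X$ given $(\omega,Z)$, and let
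$$J=\Inf(X';\omega\,|\,X).$$
The triples $(X,X',\omega)$ and $(X',X,\omega)$ have the same law. Lemma~\ref{Key} shows that $X$ and $X'$ have almost the same tests unless $J$, $G$ or $S$ is large. Lemma~\ref{Far} shows that different items cannot have almost the same tests. Lemma~\ref{Loc} chooses $Z$ so that $J$ is small.

\begin{lemma}\label{Key}
There is an absolute constant $C_0$ such that, for every choice of $Z$,
$$\E[A(X\setminus X')]\le C_0(J+G+S).$$
\end{lemma}
\begin{proof}
Write $K=J+G+S$. All implied constants in this proof are absolute, and all integrals are over $0\le t\le t_0=1/100$.

Here test $j$ is \emph{good} if $1/2\le\lambda_j\le1$, and \emph{bad} otherwise. By Lemma~\ref{Phi} there are $O(dS)$ bad tests. They contribute $O(S)$ to $\E[A(X)]$. A good test costs less than $1$. So it suffices to prove that $\E|T|=O(K)$, where $T$ is the set of good tests of $X\setminus X'$.

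Let $\xi_t$ be the indicator vector of the good tests of $X_t$. For an item $y$ and a time $t$ put
$$k=\ip{\xi_t}{y},\qquad u=\sum_{j\in X_t\cap y,\ j\ {\rm bad}}b_j(t),\qquad r=r_X(y,t),\qquad g=g_X(y,t).$$
A prime denotes the same quantity for $X'$. Let
$$z_t=\xi_t-\xi_t',\qquad V(t)=\E\sum_yp\,(k-k')^2,\qquad D(t)=\E\sum_yp\,k(k-1).$$

For a good test and $t\le t_0$ we have $1/2\le b_j(t)\le4$. Hence
\begin{equation}\label{rb}
1+k/2\le r\le5+4(k-1)_++u .
\end{equation}
The function $g$ is non-decreasing in each $b_j$, so $g\ge k\ln(3/2)-\ln(1+k/2)$. The right side is convex in $k$, vanishes at $k=0$ and $k=1$, and exceeds $1/9$ at $k=2$. Therefore
\begin{equation}\label{gb}
(k-1)_+\le9g,\qquad k(k-1)\le18rg,\qquad ku\le u+9rg .
\end{equation}
By Lemma~\ref{PP}(b), $\int\E\sum_yp\,rg\,dt\le G$. Also $\E\sum_ypu\le\frac1d\sum_{j\ {\rm bad}}\lambda_j^2b_j(t)$, and $\lambda_j^2b_j(t)\le\lambda_j^2/(e^{\lambda_j/2}-1)=O(1)$. Together these give
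\begin{equation}\label{small}
\int\E\sum_yp\,\big(k(k-1)+u+ku\big)\,dt=O(K).
\end{equation}

Finally, $J$ is the expected divergence from $Q_X$ of the law of $\omega$ given $(X,X')$. So by Lemmas~\ref{PP}(c) and~\ref{DV}, every bounded predictable $f(y,t)$, which may depend on $X$ and $X'$, satisfies
\begin{equation}\label{transfer}
\E\sum_{(y,t)\in\omega,\ t\le t_0}f(y,t)\ \le\ J+\int\E\sum_yp\,r\,(e^f-1)\,dt .
\end{equation}

\medskip\noindent\emph{Step 1: $\int V(t)\,dt=O(K)$.}
Take $f=\frac12\ln(r'/r)$ in (\ref{transfer}). The left side is zero by symmetry, so $\int\E\sum_yp(r-\sqrt{rr'})\,dt\le J$. Adding the same inequality with $X$ and $X'$ exchanged gives
$$\int\E\sum_yp\,(\sqrt r-\sqrt{r'})^2\,dt\le2J .$$
We claim that
$$(k-k')^2\le100(\sqrt r-\sqrt{r'})^2+4(u+u')+2k(k-1)+2k'(k'-1).$$
This is clear if $k=k'$ or $\max(k,k')\ge2$. Otherwise, say $k=1$ and $k'=0$. Then $r\ge3/2$ and $r'=1+u'$, so either $u'\ge1/4$ or $\sqrt r-\sqrt{r'}>1/10$. Step 1 now follows from (\ref{small}).

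\medskip\noindent\emph{Step 2: few good tests are covered early.}
For good $j$ let $\nu_j(t)=d\Pr[j\in X\setminus X_t]$. By Lemma~\ref{PP}(b) and (\ref{rb}), for $t\le t_0$,
$$\nu_j(t)\le d\int\E\Big[{\bf1}_{j\in X_s}\sum_{y\ni j}p\,r_X(y,s)\Big]ds\le5t_0\lambda_j^2+e_j\le\frac1{20}+e_j,$$
where $e_j$ is the same integral with $4(k-1)_++u$ in place of $r$. When we sum over good $j$, each $y$ is counted $k$ times. So (\ref{small}) gives $\sum_je_j=O(dK)$.

\medskip\noindent\emph{Step 3: $\E\|z_{t_0}\|^2=O(K)$.}
Fix $t$ and drop it from the notation. Sums over $j$ run over the good tests. Let $(Y,\eta)$ be a copy of $(X,\xi)$ that is independent of everything else. Then
$$V=d\,\E\ip zY^2\qquad\mbox{and}\qquad D=d\,\E[\ip\xi Y(\ip\xi Y-1)].$$
Splitting $z$ into its positive and negative parts, write $\ip z{Y-\eta}=a-a'$ with integers $0\le a\le\ip\xi Y$ and $0\le a'\le\ip{\xi'}Y$. We have $(a-a')^2\le a+a'+a(a-1)+a'(a'-1)$. Therefore $d\,\E\ip z{Y-\eta}^2\le\sum_j\nu_j\E z_j^2+2D$, and
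\begin{equation}\label{W}
W:=d\,\E\ip z\eta^2\le2V+2\sum_j\nu_j\E z_j^2+4D .
\end{equation}

Let $\Sigma=\E[zz^\top]$ and $\Gamma=\E[\xi\xi^\top]$, so that $W=d\ip\Sigma\Gamma$. Since $\xi$ and $\xi'$ are independent and identically distributed given $(\omega,Z)$, we have $0\preceq\Sigma\preceq2\Gamma$. By Lemma~\ref{PSD}, $\|\Sigma\|^2\le2W/d$. The diagonal entries of $\Gamma$ are $(\lambda_j-\nu_j)/d$. Its off-diagonal part $\Gamma_0$ satisfies
$$\|\Gamma_0\|^2=\E[\ip\xi\eta(\ip\xi\eta-1)]\le D/d .$$
Hence
$$\sum_j(\lambda_j-\nu_j)\E z_j^2=W-d\ip\Sigma{\Gamma_0}\le W+\sqrt{2WD}\le2W+D .$$
Substituting (\ref{W}), we obtain
$$\sum_j(\lambda_j-5\nu_j)\E z_j^2\le4V+9D .$$
By Step 2, $\lambda_j-5\nu_j\ge1/4-5e_j$. Moreover $\E z_j^2\le2/d$. So
$$\frac14\E\|z_t\|^2\le4V(t)+9D(t)+O(K).$$
The quantity $\|z_t\|^2$ counts the uncovered good tests in the symmetric difference of $X$ and $X'$, so it does not increase with $t$. Integrating, and using Step 1 and (\ref{small}), proves Step 3.

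\medskip\noindent\emph{Step 4: $\E|T|=O(K)$.}
Let $N$ be the number of arrivals up to time $t_0$ that cover a new test of $T$. Such an arrival covers at most $k\le1+9g$ new tests of $T$, by (\ref{gb}). Hence
$$|T|\le\|z_{t_0}\|^2+N+9G_X(\omega).$$
Apply (\ref{transfer}) with $f=\ln2$ if $y$ meets $T_t$, and $f=0$ otherwise. The items that meet $T$ have total rate at most $|T|$. So by (\ref{rb}) and (\ref{small}),
$$(\ln2)\,\E N\le J+5t_0\E|T|+O(K).$$
Therefore $\E|T|\le\frac1{10}\E|T|+O(K)$.\qed
\end{proof}

Two items are \emph{neighbours} if they are equal or share a test, and distances below refer to this relation. By Lemma~\ref{Red} we can fix $\Delta=n^{1-\theta+o(1)}$ with $\Delta\ge2/p$ such that every item has at most $\Delta$ neighbours. Whether $x$ is hidden depends only on which of its neighbours arrive.

\begin{lemma}\label{Far}
All but $o(n)$ items $x$ satisfy $A(x\setminus x')\ge L-4\ln\Delta$ for every item $x'\ne x$.
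\end{lemma}
\begin{proof}
By (\ref{avg}), all but $4m=o(n)$ items have $\sum_{j\in x}p/\lambda_j\le1/4$. Suppose that such an item $x$ has $A(x\setminus x')<L-4\ln\Delta$ for some $x'\ne x$. Plant $x\setminus x'$. With probability at least $\frac34(1-e^{-p})e^{-p}\ge1/\Delta$, the item $x'$ arrives in $\omega^0$, the item $x$ does not, and no $Y_j$ equals $x$. Then $x$ is hidden. By Lemma~\ref{Plant},
$$P(x\mbox{ is hidden})\ge\Delta^3e^{-L}=\Delta^3\delta/n .$$
If there were $n/\sqrt\Delta$ such items, we could greedily choose at least $n/\Delta^{5/2}$ of them with pairwise disjoint neighbourhoods. These are hidden independently. So $P(\B)\ge1-e^{-\delta\sqrt\Delta}$, which exceeds $\delta$ for large $n$.\qed
\end{proof}

\begin{lemma}\label{Loc}
There is a choice of $Z$ such that $\Ent(Z|\omega)=O(1)$, and $X'$ is within distance $8$ of $X$ almost surely.
\end{lemma}
\begin{proof}
By a fixed rule, choose a maximal set ${\cal N}(\omega)$ of hidden items with pairwise distances at least $5$. If $X$ arrives, let $Z=X$. Otherwise $X$ is hidden, and we let $Z$ be the first member of ${\cal N}(\omega)$ within distance $4$ of $X$. The pairs $(X,Z)$ and $(X',Z)$ have the same law, so $X$ and $X'$ are both within distance $4$ of $Z$.

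At most one member of ${\cal N}(\omega)$ is within distance $2$ of $X$. The helpers are neighbours of $X$, so the other members are already hidden in $\omega^0$. Their neighbourhoods are disjoint. Lemma~\ref{BKR} therefore gives $\Pr[|{\cal N}(\omega)|>s]\le\delta^s$, and so $\E|{\cal N}(\omega)|=O(1)$. Using (\ref{self}),
$$\Ent(Z|\omega)\le\ln2+\Pr[X\mbox{ arrives}]\ln n+\E\ln(1+|{\cal N}(\omega)|)=O(1).$$
\qed
\end{proof}

\begin{proof}[of Theorem~\ref{TAll}]
Let $c_0=1/(16C_0+5)$. Then $L-4\ln\Delta\ge16C_0\ln\Delta$ for large $n$. Take $Z$ from Lemma~\ref{Loc}, and let
$$\Lambda=8\Pr[X'\ne X]\ln\Delta .$$
At most $\Delta^8$ items are within distance $8$ of $X$, so $\Ent(X'|X)\le\Lambda+\ln2$. We have $J\le\Ent(X'|X)$. Also $\Ent(X|\omega,Z)=\Ent(X'|\omega,Z,X)\le\Ent(X'|X)$. Hence
$$J\le\Lambda+\ln2\qquad\mbox{and}\qquad\Ent(X|\omega)\le\Lambda+O(1).$$
By Lemmas~\ref{Far} and~\ref{Key},
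$$2C_0\Lambda-o(L)\le\E[A(X\setminus X')]\le C_0(\Lambda+\ln2+G+S).$$
So $\Lambda\le G+S+o(L)$. This proves (\ref{goal}), and the theorem follows from (\ref{ident}).\qed
\end{proof}

\begin{corollary}\label{Sep}
For constant $\delta$ and every $0<\theta<1$, both $m^D(n,d,\delta)$ and $m(n,d,\delta)$ are at least
$$(1-o(1))\min\Big\{1,\frac\theta{1-c_0}\Big\}\frac{d\ln n}{\ln^22}.$$
For $\theta\ge\ln2/(1+\ln2)$ this exceeds (\ref{minf}) by a constant factor.
\end{corollary}
\begin{proof}
Restrict the model to $\min\{n,\lfloor d^{1/(1-c_0)}\rfloor\}$ items and apply Theorem~\ref{TAll}.\qed
\end{proof}

\section{The Random Block Design Model}
In this section we give a model that beats the second bound of Theorem~\ref{TFew}. As in a blocked Bloom filter~\cite{PSS09}, an item chooses many tests inside one block. Here, however, the blocks are determined by the class of the item. A non-defective item must then use the same blocks as the defective of its class, and the lightly loaded ones eliminate it very effectively.

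\begin{theorem}\label{TBlock}
There are constants $0<\rho<\ln2$ and $c_1>0$ with the following property. If $\theta+\alpha\le c_1$, then for large $n$ there is a $(d,\delta)$-disjunct model with at most
$$(1-c_1)\frac{d\ln(n/\delta)}{\varphi(\rho)}$$
tests, each of at most $\rho n/d$ items, and with $O(n^2\ln n/d)$ four-cycles in expectation.
\end{theorem}
\begin{proof}
Let $\beta=10^4$, $B=2\cdot10^7$ and $\lambda=2\beta/B=10^{-3}$. Then $\varphi(\lambda)<6.909\lambda$, and we fix $\rho>\lambda$ close enough to $\lambda$ that $\varphi(\rho)<6.91\lambda$. Let $\eta>0$ be a small constant. Put each item independently into one of $K=\lceil n^\eta\rceil$ classes, chosen uniformly. There are two kinds of tests.

The \emph{class tests} are a UTDq design on the classes, with $q=\lceil d/\lambda\rceil$ and $\lceil\ln(4K/\delta)\rceil$ rounds. Except with probability $\delta/4$, they eliminate every class that contains no defective.

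The \emph{block tests} come in $\ell=\lceil\ln(4n/\delta)/(6.919\beta)\rceil$ independent rounds. A round has $\lceil d/2\rceil$ blocks of $B$ tests. Each class chooses a uniformly random block, and each item joins a uniformly random set of $\beta$ tests in the block of its class.

The total number of tests is
$$(1+o(1))\frac{dL}{6.919\lambda}+O((\eta+\alpha)d\ln n),$$
with an absolute implied constant. This is as claimed if $\eta$, and then $c_1$, are small enough. We also take $c_1<\eta/3$, so that $d^2/K=o(\delta)$.

Apply the Chernoff bound to the class sizes, then to the number of classes in each block and class test, and then to the number of items in each block test. All the means are $n^{\Omega(1)}$. So except with probability $o(\delta)$ every test has at most $(\lambda+o(1))n/d$ items. We discard any test with more than $\rho n/d$ items.

Two items of different classes meet in each of the $O(\ln n)$ rounds independently with probability $O(1/d)$, and then in at most $\beta$ tests. So the expected square of their intersection is $O(\ln n/d)$. Two items are in the same class with probability $1/K$, and then share $O(\ln n)$ tests. This gives the bound on four-cycles.

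Now fix $I$. Except with probability $d^2/K$, the defectives are in different classes. Fix one of them, and let $N_i$ be the number of other defectives that use its block in round $i$. This block has at most $\beta(N_i+1)$ positive tests, and
$$\binom{\beta(N+1)}\beta\le e^{\beta f(N)},\qquad\mbox{where}\quad f(N)=(N+1)\ln(N+1)-N\ln N .$$
The $N_i$ are independent, and are dominated by a binomial variable that tends to the Poisson law of mean $2$. The function $f$ is increasing and at most $1+\ln(N+1)$, and direct summation gives
$$\sum_{N\ge0}e^{-2}\frac{2^N}{N!}f(N)=1.669\ldots<1.68 .$$
By the Chernoff bound, $\sum_if(N_i)\le1.68\ell$ except with probability $e^{-c\ell}$, for an absolute constant $c>0$. If $c_1$ is small enough, this holds for all the defectives except with probability $o(\delta)$.

From $\beta!\le e\beta(\beta/e)^\beta$ we get $\binom B\beta\ge(B-\beta)^\beta/\beta!\ge e^{8.599\beta}$. So a non-defective item in the class of a defective has only positive block tests with conditional probability at most
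$$e^{(1.68-8.599)\beta\ell}\le\frac\delta{4n}.$$
The total failure probability is at most $\delta/2+o(\delta)$.\qed
\end{proof}

Theorem~\ref{TBlock} does not improve the constant $1/\ln^22$. It shows that the bound $m\varphi(\rho)\ge(1-o(1))dL$ fails for general models at some densities. So a proof of Theorem~\ref{TAll} for all $\theta$ would have to treat small tests differently from tests of the optimal size.

\appendix
\section{Preliminaries}
We collect the standard facts used above. Entropy $\Ent$, mutual information $\Inf$ and divergence $\KL$ are taken with natural logarithms. For matrices, $\ip\cdot\cdot$ and $\|\cdot\|$ are the Frobenius inner product and norm, and $\preceq$ is the positive semidefinite order.

\begin{lemma}\label{Phi}
The function $\varphi$ is strictly increasing on $(0,\ln2]$, is strictly decreasing on $[\ln2,\infty)$, and tends to $0$ at both ends.
\end{lemma}
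\begin{proof}
With $v=e^{-\lambda}$ we have $\varphi=\ln v\,\ln(1-v)$. This is symmetric about $v=1/2$ and tends to $0$ as $v\to0$. Its derivative has the sign of $(1-v)\ln(1-v)-v\ln v$, which is strictly concave on $[0,1/2]$ and vanishes at both endpoints.\qed
\end{proof}

\begin{lemma}\label{PSD}
If $0\preceq\Sigma\preceq\Gamma$, then $\|\Sigma\|^2\le\ip\Sigma\Gamma\le\|\Gamma\|^2$.
\end{lemma}
\begin{proof}
The inner product of two positive semidefinite matrices is non-negative. Apply this to $\Gamma-\Sigma$ and each of $\Sigma$ and $\Gamma$.\qed
\end{proof}

A function $f(y,t)$ of the arrivals is \emph{predictable} if it is determined by the arrivals strictly before time $t$.

\begin{lemma}\label{PP}{\bf Point processes}~{\rm\cite{B81}}.
Let $Q$ be the law of a process on $[0,t_0]$ in which item $y$ arrives with bounded predictable intensity $p\,r(y,t)$. Let $f$ be bounded and predictable.
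\begin{enumerate}
\item[(a)] With respect to the Poisson process of rate $p$, the density of $Q$ is
$$\prod_{(y,t)\in\omega}r(y,t)\cdot\exp\Big(-\int_0^{t_0}\sum_yp\,(r-1)\,dt\Big).$$
\item[(b)] $\E_Q\sum_{(y,t)\in\omega}f(y,t)=\E_Q\int_0^{t_0}\sum_yp\,rf\,dt$.
\item[(c)] $\E_Q\exp\big(\sum_{(y,t)\in\omega}f(y,t)-\int_0^{t_0}\sum_yp\,r(e^f-1)\,dt\big)=1$.
\end{enumerate}
\end{lemma}

\begin{lemma}\label{DV}{\bf Donsker--Varadhan inequality}~{\rm\cite{BLM13}}.
For probability measures $P$, $Q$ and a $Q$-integrable function $\Phi$,
$$\E_Q[\Phi]\le\KL(Q\|P)+\ln\E_P[e^\Phi].$$
In particular, $Q({\cal E})\ln(1/P({\cal E}))\le\KL(Q\|P)+\ln2$ for every event ${\cal E}$.
\end{lemma}

\begin{lemma}\label{BKR}{\bf Van den Berg--Kesten--Reimer inequality}~{\rm\cite{R00}}.
Let ${\cal E}$ be an event that depends on finitely many independent bits. The probability that there are $s$ pairwise disjoint sets of bits, each of whose values alone force ${\cal E}$, is at most $\Pr[{\cal E}]^s$.
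\end{lemma}

\end{document}
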